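\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\alg}{\textsf{LAGT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tp}{\widetilde p}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\erank}{\varepsilon_{\mathrm{rank}}}

\title{Sharp Regret for Detecting Malicious EVs\\ by Group Testing with Untrusted Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pooled tests can identify the malicious drivers in a vehicle-to-grid system, and predicted probabilities can reduce the number of tests. For predictions that may be wrong, Wu, Wang and Li bounded the regret against roughly twice the optimal number of tests. We bound the regret against the optimum itself. For $n$ drivers, of whom $d$ are malicious in expectation, our deterministic zero-error algorithm has regret $\varepsilon+O(d)$, where $\varepsilon$ is the pseudo KL-divergence of the advice in bits. When $d\to\infty$ and the individual probabilities tend to zero, the regret is $\varepsilon+o(d)$. The coefficient of $\varepsilon$ is optimal, and the remainder improves on the known bounds for non-identical priors even when the advice is exact. At an additional cost of $O(\sqrt d\log n)$, only errors in the predicted ranking matter. For arbitrary advice and $1\ll d\ll n$, the same algorithm has regret at most $d\log_2(en/2d)+o(d)$, which is optimal including the linear term.
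\end{abstract}

\section{Introduction}

A vehicle-to-grid (V2G) operator relies on parked electric vehicles (EVs) to supply the power that their drivers have promised. A few drivers may break that promise, and metering all of them is expensive. Wu, Wang and Li~\cite{wwl} proposed finding these drivers by group testing: one measurement on a chosen set of EVs reveals whether the set contains a malicious driver. A machine learning (ML) model supplies a predicted probability for each driver, and the tests should benefit from good predictions without suffering much from bad ones.

Their algorithm \textsf{GTUA} divides the $n$ drivers into two pools at a threshold $\eta\ge 1/n$. Let $d$ be the expected number of malicious drivers, and let $T^*$ be the optimal expected number of tests when the true probabilities are known. The main theorem of~\cite{wwl} states that the number $T$ of tests satisfies
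\begin{equation}\label{eq:old}
\E T-\kappa T^*\le 2\min\{d\ln(1/\eta),\varepsilon_p\}+2\min\{d\ln n,\ \varepsilon_c+d\ln(\eta n)\}.
\end{equation}
Here $\varepsilon_p$ and $\varepsilon_c$ bound the prediction errors in the two pools. The factor $\kappa$ is the tightness gap of the Laminar Algorithm, which their analysis takes to be about $2$. So~\eqref{eq:old} permits twice the necessary number of tests even with perfect advice. We study the case $\kappa=1$ and determine how much untrusted advice must cost. From now on $\log$ has base $2$.

\subsection{Previous Work}

Suppose first that the probabilities are known, and let $H$ be the entropy of the drivers' states. The Laminar Algorithm of Li et al.~\cite{li} uses $2H+O(d)$ tests in expectation. Kealy, Johnson and Piechocki~\cite{kjp} reduced the coefficient of $H$ to one, allowing a small error probability. The best zero-error bound we know for non-identical probabilities is $H+3d+1$, proved by Doger and Ulukus~\cite{du} for probabilities below $1/2$. Nikpey, Sarkar and Saeedi Bidokhti~\cite{nss} treat known correlated priors.

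Without advice, Hwang's generalized binary splitting~\cite{hwang} finds a known number $k$ of malicious drivers with $\log\binom nk+O(k)$ tests, and Allemann~\cite{allemann} reduced the constant in the linear term. For unknown $k$, Cheng, Du and Xu~\cite{zigzag} use $k\log(n/k)+3k+O(\log^2k)$ tests. Untrusted distributional advice has also been studied for searching for a single key~\cite{dinitz}.

We build on several known ideas. The view of group testing as run-length coding is described by Wolf~\cite{wolf}. Searching in decreasing order of weight, at a loss of at most one test per item found, is the idea behind Triesch's bound for hypergraphs~\cite{triesch}, and sorted Shannon codes also appear in~\cite{du}. Chang and Hwang~\cite{ch} showed that two searches can share tests to avoid a rounding loss, and Allemann~\cite{allemann} also overlaps searches. Paying for a model by its description length is standard in universal coding~\cite{rissanen}. Our main new tool is a weighted way of sharing tests between consecutive searches, with a guarantee for every configuration of malicious drivers.

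\subsection{Contributions}

(1) We give an algorithm, \alg{} (Look-Ahead Group Testing), that improves~\eqref{eq:old} to $\kappa=1$ and pays one test per bit of prediction error (Theorem~\ref{thm:main}). (2) Its remaining overhead is always $O(d)$. The overhead is $o(d)$ when the probabilities are small, and $O(1)$ when they are $O(d/n)$ and $d\le n^{1/7}$. (3) The algorithm also competes with every order-preserving recalibration of the advice. (4) We prove that the coefficient of the error is optimal and that the robustness is optimal up to $o(d)$ (Theorem~\ref{thm:lower}).

\section{Problem Formulation}

\textbf{Detection model.} Driver $i\in[n]$ is malicious, written $X_i=1$, with probability $p_i$, independently of the others. Put $d=\sum_ip_i$ and assume $1\le d\le n/2$. A test on a set of drivers is positive if the set contains a malicious driver, and negative otherwise. Tests are chosen adaptively. An algorithm is \emph{exact} if it identifies every configuration $x\in\{0,1\}^n$. We write $T(x)$ for its number of tests and $|x|$ for the number of ones in $x$.

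\subsection{Untrusted ML Predictions}

The algorithm receives advice $\tp\in[0,1]^n$ and does not know $p$. As in~\cite{wwl}, the advice is \emph{normalized}, meaning $\sum_i\tp_i=d$, unless we say otherwise. We number the drivers so that $\tp_1\ge\dots\ge\tp_n$, with a fixed rule for ties.

For $r\in[0,1]^n$ let
\[
\ell_r(x)=\sum_{i:x_i=1}\log\frac1{r_i}+\sum_{i:x_i=0}\log\frac1{1-r_i}.
\]
Then $H(p)=\E\ell_p(X)$ is the entropy, and $D(p\|r)=\E\ell_r(X)-H(p)$ is the KL-divergence between the product distributions. We use two further measures of error:
\[
\KL(p,\tp)=\sum_ip_i\log\frac{p_i}{\tp_i},
\qquad
\erank=\min_{1\ge r_1\ge\dots\ge r_n\ge0}D(p\|r).
\]
The first is the pseudo KL-divergence of~\cite{wwl}, in bits. The second is at most $D(p\|\tp)$, and it is zero whenever the advice puts the drivers in the right order. Our remainder terms are
\[
\Lambda=\sum_ip_i\max\{p_i,\tp_i\}^{1/6},
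\qquad
\xi=d\,(d/n)^{1/6}+\log(2d).
\]
We always have $\Lambda\le d$, and $\Lambda=o(d)$ if $\max_i\max\{p_i,\tp_i\}\to0$. Also $\xi=o(d)$ if $d\to\infty$ and $d=o(n)$. The letter $C$ denotes absolute constants.

\subsection{Performance Benchmarks}

Let $T^*(p)$ be the least expected number of tests of an exact algorithm that knows $p$. Then
\begin{equation}\label{eq:opt}
T^*(p)\ge\max\{H(p),d\}.
\end{equation}
The first bound holds because the outcome sequences form a prefix code. For the second, note that for each malicious driver $i$, some test must have $i$ as its only malicious member. Otherwise, changing $x_i$ to $0$ would change no outcome.

\begin{definition}[Regret]
The regret of an exact algorithm is $\mathsf R(p,\tp)=\E T(X)-T^*(p)$. Its worst-case regret $\mathsf{ER}_1(\varepsilon)$ is the supremum of $\mathsf R(p,\tp)$ over normalized pairs with the given $n,d$ and with $\KL(p,\tp)\le\varepsilon$.
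\end{definition}

This is the expected $\kappa$-regret of~\cite{wwl} with $\kappa=1$. An upper bound on it holds for every $\kappa\ge1$.

\section{Detecting Malicious Users by Looking Ahead}\label{sec:alg}

The algorithm finds the malicious drivers $i_1<i_2<\cdots$ in order. A \emph{history} is a sequence $y=(i_1,\dots,i_j)$, and $ya$ denotes its extension by $a$. For a distribution $Q$ on $\{0,1\}^n$ with full support, let $\pi_y(a)$ be the probability that the next malicious driver is $a$, given that the first $j$ are $y$. The value $a=\infty$ means that there is no further one. Call $Q$ \emph{monotone} if, for every $y$, the probability $\pi_y(a)$ is non-increasing in $a$ over $i_j<a\le n$, where $i_0=0$.

\subsection{Warm-Up: Why Not Find One Driver at a Time?}

Testing the drivers $i_j+1,\dots,z$ reveals whether $i_{j+1}\le z$. If $Q$ is monotone, such tests can follow a Shannon code for $\pi_y$, which gives $T(x)\le\log(1/Q(x))+|x|+O(1)$. The term $|x|$ comes from rounding each code length up. For example, no comparison divides three equally likely candidates evenly.

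We balance such a test by adding drivers from the \emph{next} search. Whatever the test reveals about them is carried forward. The following lemma, proved in Appendix~\ref{app:lemmas}, shows that this removes almost all of the rounding loss.

\begin{lemma}[Coding with group tests]\label{lem:code}
Let $Q$ be monotone. For each history $y$, let $\delta_y\in(0,1]$ satisfy $\pi_y(a)\le\delta_y$ and $\pi_{ya}(b)\le\delta_y$ for all finite $a,b$. Then a deterministic exact algorithm satisfies, for every $x$ with malicious drivers $i_1<\dots<i_k$,
\[
T(x)\le\log\frac1{Q(x)}+\Gamma(x)+5,
\qquad
\Gamma(x)=\sum_{j=0}^{k-1}\min\bigl\{1,\,32\,\delta_{(i_1,\dots,i_j)}^{1/5}\bigr\}.
\]
\end{lemma}

\subsection{Our Solution: Incorporating a Capped Mixture}

Lemma~\ref{lem:code} holds for every $x$, so $Q$ need not be the true distribution. We take a mixture of the advice and several alternatives. We cap their probabilities in order to keep $\delta_y$ small.

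For a non-increasing $r\in[0,1]^n$, define $Q_r$ by generating the states in order. If $j-1$ of the drivers before $i$ are malicious, then $i$ is malicious with probability
\[
\min\{r_i,c(i,j)\},\qquad c(i,j)=\max\{\tp_i,(j/i)^{5/6}\}.
\]
We use the following non-increasing vectors $r$, with weights $\omega_r$.
\begin{enumerate}
\item[(M1)] The vectors $\tp$ and $(\tp_i/(1+\tp_i))_i$ have weight $1/4$ each.
\item[(M2)] For each $g\in[n]$, the weight $2^{-g}/4$ is shared equally by all non-increasing vectors with entries in $\{n^{-s/g}:s=0,\dots,g\}$. There are at most $(n+1)^g$ of them.
\item[(M3)] For each $k\in\{0,\dots,n\}$, the weight $1/(4(k+1)(k+2))$ goes to the vector defined by
\[
\frac{r_i}{1-r_i}=\frac kn\,2^{\psi_i},\qquad
\psi_i=\min\{1,32(K/i)^{1/6}\},\qquad K=\max\Bigl\{3k,\sum_l\tp_l\Bigr\}.
\]
\end{enumerate}
The weights sum to at most one. Let $Q$ be $\sum_r\omega_rQ_r$ rescaled to have mass one, so that $Q\ge\omega_rQ_r$ for each $r$. Put $\delta_\emptyset=1$ and, for $j\ge1$,
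\begin{equation}\label{eq:delta}
\delta_{(i_1,\dots,i_j)}=\min\bigl\{1,\ \max\{\tp_{i_j},3j/i_j\}^{5/6}\bigr\}.
\end{equation}

\medskip\noindent\textbf{Algorithm \alg.} Sort the drivers by the advice, form $Q$ and $\delta$ as above, and repeat Procedure~1 of Appendix~\ref{app:proc} until the configuration is known.

\section{Theoretical Results}

\subsection{Expected Regret Analysis}

\begin{theorem}[Regret against the optimum]\label{thm:main}
The algorithm \alg{} is deterministic and exact, and uses polynomially many real-number operations. If $\KL(p,\tp)\le\varepsilon$, it satisfies all of the following:
\begin{align}
\E T&\le H(p)+\varepsilon+C(1+\Lambda),\label{eq:smooth}\\
\E T&\le H(p)+\erank+C(\Lambda+\sqrt d\log n),\label{eq:rank}\\
\E T&\le d\log(en/d)+C\xi,\label{eq:robust}\\
\E T&\le H(p)+\min\{D(p\|\tp)+d,\ \varepsilon+2.5d\}+7.\label{eq:explicit}
\end{align}
Consequently,
\[
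\mathsf R(p,\tp)\le\min\Bigl\{\varepsilon+C(1+\Lambda),\ \ \erank+C(\Lambda+\sqrt d\log n),\ \ d\log\frac{en}{2d}+C\xi\Bigr\}.
\]
The bound $\E T\le H(p)+D(p\|\tp)+d+7$ also holds for advice that is not normalized.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For comparison with~\eqref{eq:old}, note that~\eqref{eq:opt} and~\eqref{eq:explicit} give $\E T-\kappa T^*(p)\le D(p\|\tp)+7$ for every $\kappa\ge2$.

\begin{definition}[Consistency and robustness]
An algorithm is $\gamma$-consistent if $\mathsf{ER}_1(0)\le\gamma$. It is $\beta$-robust if $\sup_\varepsilon\mathsf{ER}_1(\varepsilon)\le\beta$.
\end{definition}

For normalized advice, $\KL(p,\tp)=0$ forces $\tp=p$. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}\label{cor}
The algorithm \alg{} is $(d+7)$-consistent and $\bigl(d\log\frac{en}{2d}+C\xi\bigr)$-robust. With exact advice it uses at most $H(p)+C\bigl(1+\sum_ip_i^{7/6}\bigr)$ tests in expectation.
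\end{corollary}

\subsection{Fundamental Limits}

\begin{theorem}\label{thm:lower}
The following hold for every exact algorithm, deterministic or randomized.
\begin{enumerate}
\item[(a)] Let $\tp_i=d/n$ for all $i$, and let $s$ be an integer with $d\le s\le n$. There is a vector $p$ with sum $d$ such that $\KL(p,\tp)=d\log(n/s)$, $\Lambda=d(d/s)^{1/6}$, and
\[
\mathsf R(p,\tp)\ge\KL(p,\tp)-C(1+\Lambda).
\]
\item[(b)] If $d$ is an integer, then for every advice there is a vector $p$ with sum $d$ such that $\mathsf R(p,\tp)\ge d\log\frac{en}{2d}-C\xi$.
\item[(c)] For every even $N$ with $4\le N\le n$, there is a pair $p,\tp$, not necessarily normalized, with $N/3\le d\le N/2$ and $\mathsf R(p,\tp)\ge D(p\|\tp)+d/224-1$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a), with $1\ll d\ll s\le n/2$, matches~\eqref{eq:smooth} up to $o(d)$, so the coefficient of $\varepsilon$ cannot be lowered. Part (b) matches the robustness in Corollary~\ref{cor} up to $O(\xi)$. Part (c) shows that when the probabilities are large, the term $d$ in the regret bound $D(p\|\tp)+d+7$ cannot be replaced by $o(d)$.

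For integer $d$, take $s=\max\{d,\lceil n2^{-\varepsilon/d}\rceil\}$ in part (a). Together with Theorem~\ref{thm:main}, this shows that the best possible $\mathsf{ER}_1(\varepsilon)$ is within $O(d)$ of $\min\{\varepsilon,d\log(n/d)\}$. One algorithm attains this for all $\varepsilon$.

\section{Best-of-Both-Worlds Performance of \alg}

The table compares upper bounds on $\E T$ when $d\to\infty$ and $\max_ip_i\to0$.

\begin{center}
\begin{tabular}{lll}
\toprule
Algorithm & Exact advice & Arbitrary advice\\
\midrule
Laminar~\cite{li} & $2H(p)+O(d)$ & not analyzed\\
Doger--Ulukus~\cite{du} & $H(p)+3d+1$ & not analyzed\\
\textsf{GTUA}~\cite{wwl} & $\kappa T^*(p)+O(d)$ & $\kappa T^*(p)+O(d\log n)$\\
\alg & $H(p)+o(d)$ & $d\log(en/d)+o(d)$\\
\bottomrule
\end{tabular}
\end{center}

In this regime consistency and robustness do not conflict at the scale of $d$. Advice with a large divergence can also be nearly as useful as exact advice. Suppose that $p_i=d/s$ for the first $s$ drivers and $p_i=0$ for the rest, and that $\tp$ is strictly decreasing and almost uniform. Then $\KL(p,\tp)$ is about $d\log(n/s)$, but $\erank=0$. By~\eqref{eq:rank}, the regret is $o(d)$ whenever $\log^2n\ll d\ll s$.

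The $o(d)$ statements are asymptotic. With our constants, the look-ahead step is used only when $\delta_y\le2^{-25}$. For fleets of moderate size the relevant guarantee is~\eqref{eq:explicit}, which improves on $H(p)+3d+1$ for exact advice once $d>3$.

\section{Conclusion}

Untrusted advice can be used in adaptive group testing at a cost of one test per bit of error, measured against the true optimum, while keeping robustness that is optimal up to $o(d)$. We have not optimized the exponent $1/6$ or the term $\sqrt d\log n$. When $\Lambda$ is of order $d$, our upper and lower bounds at a given error level still differ by $O(d)$.

\appendix

\section{Group Testing Procedures}\label{app:proc}

At each moment the algorithm has accepted a history $y$, which is known to list the first malicious drivers. A driver is \emph{live} if it comes after $y$ and has not been in a negative test. A value $a\in[n]\cup\{\infty\}$ is a \emph{candidate} if it is the next malicious driver in some configuration consistent with all outcomes so far. A pair $(a,b)$, with $a$ finite and $b$ possibly $\infty$, is \emph{feasible} if it gives the next two malicious drivers in such a configuration. A \emph{prefix test} contains all live drivers up to some $z$, and it reveals whether the next malicious driver is at most $z$. A \emph{power of two} is a number $2^l$ with $l\in\mathbb Z$.

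Let $Q$ and $\delta$ be as in Lemma~\ref{lem:code}, and put $\theta_y=\delta_y^{1/5}$. Call $y$ \emph{fine} if $\theta_y\le1/32$ and \emph{coarse} otherwise. Define
\[
(\lambda_y,\sigma_y)=
\begin{cases}
\bigl((1-14\theta_y)^{-1},\ \max_{a<\infty}\pi_y(a)^{4/5}\bigr)&\text{if $y$ is fine},\\
(2,\ 0)&\text{if $y$ is coarse},
\end{cases}
\]
where an empty maximum is zero. Define also
\begin{equation}\label{eq:W}
W_\emptyset=\frac1{1+\sigma_\emptyset},\qquad
W_{ya}=\frac{W_y\,\pi_y(a)}{\lambda_y(1+\sigma_{ya})}.
\end{equation}

\paragraph{Procedure 1 (find the next malicious driver).}
For each finite candidate $a$, put $w_a=W_y\pi_y(a)/\lambda_y$. Write $\theta=\theta_y$.
\begin{enumerate}
\item If $\infty$ is a candidate, it forms its own block. Its \emph{budget} is the largest power of two not exceeding $W_y\pi_y(\infty)$.
\item If $y$ is coarse, each finite candidate $a$ forms its own block. Its budget is the power of two in $(w_a,2w_a]$.
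\item If $y$ is fine, let $m=2^h$ be the power of two in $(1/(2\theta),1/\theta]$, and form blocks from left to right as follows. Let $v$ be the weight $w_a$ of the first unassigned finite candidate, and let $B$ be the power of two in $(mv/4,mv/2]$. The next block is the longest run of at most $m$ finite candidates, starting there, whose total weight is at most $(1-6\theta)B$. Its budget is $B$.
\item Let $t$ be the number of tests made so far. Locate the block of the next malicious driver by Lemma~\ref{lem:prefix}(b), applied to the budgets multiplied by $2^t$. If the block is $\{\infty\}$, the algorithm ends.
\item If $y$ is coarse, accept the driver in the block. If $y$ is fine, run Procedure~2 from $(h,B)$, with $\mu(a,b)=w_a\pi_{ya}(b)$ and $\tau=\theta^4v$, where $B$ and $v$ belong to the located block. Accept the driver that it finds. If the procedure ends in case (B) of Lemma~\ref{lem:look}, the algorithm ends.
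\end{enumerate}

\paragraph{Procedure 2 (look ahead).}
The weights $\mu$ on pairs and the number $\tau>0$ stay fixed, while $(h,B)$ changes. Put
\[
F_h(B)=B-\sqrt{8^{h+1}\tau B}.
\]
Let $I$ be the current set of candidates and $S$ the current set of feasible pairs.
\begin{enumerate}
\item If $h=0$, stop. If $|I|\le2^{h-1}$, restart with $(h-1,B)$.
\item Split $I$ into a lower and an upper part, both nonempty and of size at most $2^{h-1}$. The weight of a part is the weight of the pairs in $S$ whose first entry lies in it. Put $G=F_{h-1}(B/2)$. If both parts have weight at most $G$, test the lower part and restart with $(h-1,B/2)$.
\item Otherwise let $A$ be a part of weight greater than $G$. For $\max I\le z\le n$, let
\[
N_z=\{(a,b)\in S:\ a\in A,\text{ and either } b\in A\text{ or }b>z\}.
\]
Choose the least $z$ with $\mu(N_z)\le G$, or $z=n$ if there is none. Test all live drivers up to $z$ that are outside $A$. If the test is positive, restart with $(h,B/2)$. If it is negative and $\mu(N_z)\le G$, restart with $(h-1,B/2)$.
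\item In the remaining case, $z=n$ and all live drivers now lie in $A$. Find the next malicious driver $a$ by Lemma~\ref{lem:prefix}(c), using
\[
\nu_a=\frac12\Bigl(\frac{\mu(a,\infty)}B+\frac1{|A|}\Bigr),
\]
where an infeasible pair has weight zero. Test all live drivers after $a$ and stop. An empty test is skipped and treated as negative.
\end{enumerate}

\section{Useful Lemmas}\label{app:lemmas}

\begin{lemma}[Prefix searches]\label{lem:prefix}
\leavevmode
\begin{enumerate}
\item[(a)] Every finite candidate is live, and every live driver smaller than a candidate is a candidate.
\item[(b)] Divide the candidates into consecutive blocks, with $\infty$ alone in its block if it is present. Assign a power of two $\beta$ to each block. Suppose that these numbers sum to at most one and are non-increasing over the finite blocks. Then prefix tests locate the block of the next malicious driver within $\log(1/\beta)$ tests, where $\beta$ belongs to that block.
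\item[(c)] If the candidates have positive weights $\nu_a$ with sum at most one, prefix tests identify the next malicious driver $a$ within $\log(1/\nu_a)+2$ tests.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A malicious driver lies in no negative test. Conversely, making a live driver malicious in a consistent configuration changes no outcome.

(b) This is Shannon's construction. Place intervals of lengths $\beta$ for the finite blocks consecutively from the left end of $[0,1)$. Place the interval for $\infty$ at the right end. The intervals are disjoint, and each starts at a multiple of its length. Bisect $[0,1)$ repeatedly until one interval remains. Each bisection needs at most one prefix test, and an interval of length $\beta$ is isolated within $\log(1/\beta)$ bisections.

(c) Gilbert and Moore~\cite{gm} show that for any such weights there is an order-preserving binary prefix code with lengths at most $\lceil\log(1/\nu_a)\rceil+1$. Each branching of its tree is a prefix test.
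\end{proof}

\begin{lemma}[Look-ahead]\label{lem:look}
Suppose that there are at most $2^h$ candidates, all finite. Let $B,\tau>0$, and let $\mu\ge0$ satisfy $\mu(a,b)\le\tau$ for all feasible pairs with finite $b$. If $\mu(S)\le F_h(B)$, then Procedure~2 stops, after some number $t$ of tests, in one of the following cases.
\begin{enumerate}
\item[(A)] The next malicious driver is known, and the set $S'$ of pairs that remain feasible satisfies $\mu(S')+\tau\le2^{-t}B$.
\item[(B)] The pair is known to be $(a,\infty)$, and $\mu(a,\infty)\le32\cdot2^{-t}B$.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis gives $F_h(B)\ge0$. Hence
\begin{equation}\label{eq:large}
B\ge8^{h+1}\tau\qquad\text{and}\qquad u:=\sqrt{8^{h+1}\tau B}\ge8^{h+1}\tau.
\end{equation}
We show that every restart preserves the hypothesis. Each restart lowers $h$ or halves $B$, so~\eqref{eq:large} then implies termination. A restart halves $B$ exactly when it uses a test. It therefore suffices to check (A) or (B) in the final pass through the procedure.

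\emph{Steps 1 and 2.} If $h=0$, there is one candidate and $u\ge\tau$, so (A) holds with $t=0$. The restart in Step~1 is valid because $F_{h-1}(B)\ge F_h(B)$. By Lemma~\ref{lem:prefix}(a), $I$ consists of all live drivers up to $\max I$. So the test in Step~2 is a prefix test, and it confines the candidates to one part. That part has size at most $2^{h-1}$ and weight at most $G$, as required.

\emph{Step 3, negative outcome.} Every pair that remains feasible lies in $N_z$, and the candidates lie in $A$. The restart is therefore valid when $\mu(N_z)\le G$.

\emph{Step 3, positive outcome.} Let $M=\{(a,b)\in S:a\in A,\ b>z\}$. If the true pair $(a,b)$ lies in $M$, then $a$ is the only live malicious driver up to $z$, and the test is negative. So a positive outcome eliminates $M$. We claim that
\begin{equation}\label{eq:M}
\mu(M)\ge G-|A|\,|I|\,\tau\ge G-2^{2h-1}\tau.
\end{equation}
If $z=\max I$, the pairs with $a\in A$ have weight greater than $G$, and those outside $M$ have $b\in I$. If $z>\max I$, then $\mu(N_{z-1})>G$, and the pairs in $N_{z-1}\setminus M$ have $b\in A\cup\{z\}$. Since $|A|+1\le|I|$, in either case at most $|A||I|$ pairs are omitted, each of weight at most $\tau$. This proves~\eqref{eq:M}, including when $z=n$ was chosen by default.

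Now $G=B/2-u/4$ and $F_h(B/2)=B/2-u/\sqrt2$. By~\eqref{eq:large} and $h\ge1$,
\[
G+F_h(B/2)-F_h(B)=\Bigl(\frac34-\frac1{\sqrt2}\Bigr)u\ge\frac u{32}\ge2^{3h-2}\tau\ge2^{2h-1}\tau.
\]
Together with~\eqref{eq:M}, this gives $\mu(S\setminus M)\le F_h(B/2)$. So this restart is valid too.

\emph{Step 4.} The weights $\nu_a$ sum to at most one because $\mu(S)\le B$. Including the test in Step~3, this pass uses $t\le\log(1/\nu_a)+4$ tests. Thus
\[
2^{-t}B\ge\frac1{32}\Bigl(\mu(a,\infty)+\frac B{|A|}\Bigr).
\]
If the last test is negative, (B) holds. If it is positive, at most $|A|-1$ pairs remain, all with finite $b$. Since $32|A|^2\le8^{h+1}$, inequality~\eqref{eq:large} gives
\[
\mu(S')+\tau\le|A|\tau\le\frac B{32|A|},
\]
and (A) holds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
We show that whenever Procedure~1 starts with history $y$, candidate set $J$ and $t$ tests already made,
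\begin{equation}\label{eq:inv}
2^{-t}\ge W_y\bigl(\pi_y(J)+\sigma_y\bigr).
\end{equation}
This holds initially by the definition of $W_\emptyset$. Assume it holds at the start of some call.

\emph{The budgets fit.} The weights $w_a$ are non-increasing, and hence so are the budgets of the finite blocks. If $y$ is coarse, all budgets together sum to at most $W_y\pi_y(J)\le2^{-t}$.

Let $y$ be fine. Then $m\ge32$, so $(1-6\theta)B\ge v$ and every block is nonempty. Call a finite block \emph{exceptional} if it has $m$ members or is the last finite block. Any other finite block ended because the next candidate did not fit. Its weight therefore exceeds
\[
(1-6\theta)B-v\ge(1-6\theta-4/m)B\ge(1-14\theta)B=B/\lambda_y.
\]
So the budgets of these blocks sum to at most $W_y\pi_y(J\setminus\{\infty\})$.

A block with $m$ members has weight at most $mv/2$, so every later candidate has weight at most $v/2$. Thus $v$ at least halves from one exceptional block to the next. The exceptional budgets therefore sum to at most
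\[
m\max_aw_a\le W_y\,\delta_y^{-1/5}\max_{a<\infty}\pi_y(a)\le W_y\sigma_y.
\]
Adding the budget of $\infty$, if present, gives a total of at most $2^{-t}$ by~\eqref{eq:inv}.

In both cases Lemma~\ref{lem:prefix}(b) applies. If $t'$ tests have been made in all when the block is located, then $2^{-t'}$ is at least the budget of that block.

\emph{The invariant is restored.} If $y$ is coarse and $a$ is accepted, then $2^{-t'}\ge w_a=W_{ya}(1+\sigma_{ya})$. This implies~\eqref{eq:inv} for $ya$.

If $y$ is fine and a finite block is located, then $\mu(a,b)\le v\delta_y\le\tau$ for $a$ in the block and finite $b$. Since $v<4B/m$ and $m\le1/\theta$,
\[
8^{h+1}\tau=8m^3\theta^4v\le32m^2\theta^4B\le32\theta^2B.
\]
Hence $F_h(B)\ge(1-6\theta)B\ge\mu(S)$, and Lemma~\ref{lem:look} applies. In case (A), let $a$ be the accepted driver, $J'$ the new candidate set and $t''$ the total number of tests. The feasible pairs just before acceptance are $\{a\}\times J'$. The assumption on $\delta_y$ gives $\sigma_{ya}\le\delta_y^{4/5}=\theta^4$. Since $v\ge w_a\ge W_{ya}$,
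\[
2^{-t''}\ge w_a\pi_{ya}(J')+\theta^4v\ge W_{ya}\bigl(\pi_{ya}(J')+\sigma_{ya}\bigr).
\]
This is~\eqref{eq:inv} for $ya$. In case (B) the configuration is known.

\emph{The total cost.} Every history satisfies
\begin{equation}\label{eq:loss}
\log\bigl(\lambda_y(1+\sigma_y)\bigr)\le\min\{1,32\theta_y\}.
\end{equation}
For coarse $y$, both sides equal one. For fine $y$,
\[
\lambda_y(1+\sigma_y)\le\frac{1+\theta_y}{1-14\theta_y}\le\frac1{1-15\theta_y}\le2^{30\theta_y},
\]
because $1-z\ge2^{-2z}$ for $0\le z\le1/2$.

Each call ends the algorithm or accepts a new malicious driver, so the algorithm terminates and is exact. Write $y_j=(i_1,\dots,i_j)$, so that $Q(x)=\pi_{y_k}(\infty)\prod_{j<k}\pi_{y_j}(i_{j+1})$. If the algorithm ends by locating $\infty$, then~\eqref{eq:W}, \eqref{eq:loss} and $\sigma_{y_k}\le1$ give
\[
2^{-T(x)}\ge\tfrac12W_{y_k}\pi_{y_k}(\infty)\ge\tfrac14Q(x)2^{-\Gamma(x)}.
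\]
If it ends in case (B), the last call started from $y_{k-1}$, and
\[
2^{-T(x)}\ge\frac{W_{y_{k-1}}\,\pi_{y_{k-1}}(i_k)\,\pi_{y_k}(\infty)}{32\,\lambda_{y_{k-1}}}\ge\tfrac1{32}Q(x)2^{-\Gamma(x)}.
\]
Taking logarithms completes the proof.
\end{proof}

We now apply this to the mixture of Section~\ref{sec:alg}. Write $V(r)=\sum_ir_i^{6/5}$.

\begin{lemma}[Cost of the mixture]\label{lem:mix}
For every vector $r$ in (M1)--(M3) and every $x$, the algorithm \alg{} satisfies
\begin{equation}\label{eq:master}
T(x)\le\ell_r(x)+\log(1/\omega_r)+2V(r)+\Gamma(x)+5.
\end{equation}
The term $2V(r)$ can be omitted for the two vectors in (M1). Moreover, $\Gamma(x)\le|x|$,
\begin{equation}\label{eq:Gamma}
\Gamma(x)\le1+\sum_{j=1}^{|x|}\min\bigl\{1,\,32\max\{\tp_{i_j},3j/i_j\}^{1/6}\bigr\},
\end{equation}
and $\E\Gamma(X)\le C(1+\Lambda)$.
\end{lemma}

\begin{proof}
The constant vector $1/n$ belongs to (M2), so $Q$ has full support. Fix a history $y$ of length $j$, and put $q_i=\min\{r_i,c(i,j+1)\}$. Under $Q_r$, the next malicious driver is $a$ with probability $q_a\prod_{i_j<i<a}(1-q_i)$. This is non-increasing in $a$, because $q$ is non-increasing, and it is at most $c(a,j+1)$.

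The distribution $\pi_y$ is a convex combination of these distributions, so it has both properties. Likewise $\pi_{ya}(b)\le c(b,j+2)$. Since $j+2\le3j$ for $j\ge1$, the choice~\eqref{eq:delta} meets the conditions of Lemma~\ref{lem:code}. The two pointwise bounds on $\Gamma$ follow from its definition.

The cap can only increase the probability of a zero. It leaves the vectors in (M1) unchanged, because their entries are at most those of $\tp$. For any non-increasing $r$ we have $r_i\le(V/i)^{5/6}$, where $V=V(r)$. So the cap divides the probability of the $j$th one by at most $\max\{1,(V/j)^{5/6}\}$. With $L=\lfloor V\rfloor$, the product of these factors is at most $(V^L/L!)^{5/6}\le e^{5V/6}\le2^{2V}$. Thus $\log(1/Q_r(x))\le\ell_r(x)+2V$. Now~\eqref{eq:master} follows from $Q\ge\omega_rQ_r$ and Lemma~\ref{lem:code}.

Finally, put $z_i=(1+p_1+\dots+p_{i-1})/i$. By independence and Jensen's inequality,
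\[
\E\sum_j(j/i_j)^{1/6}\le\sum_ip_iz_i^{1/6}\le\sum_i\bigl(p_i^{7/6}+z_i^{7/6}\bigr).
\]
Hardy's inequality~\cite[Theorem 326]{hlp} states that, for $a_i\ge0$ and $\alpha>1$,
\[
\sum_i\Bigl(\frac{a_1+\dots+a_i}i\Bigr)^\alpha\le\Bigl(\frac\alpha{\alpha-1}\Bigr)^\alpha\sum_ia_i^\alpha.
\]
Applied to $(1,p_1,p_2,\dots)$, it gives $\sum_iz_i^{7/6}\le7^{7/6}(1+\Lambda)$. Also $\sum_ip_i^{7/6}\le\Lambda$ and $\E\sum_j\tp_{i_j}^{1/6}\le\Lambda$. Taking expectations in~\eqref{eq:Gamma} finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
\emph{Bounds~\eqref{eq:smooth} and~\eqref{eq:explicit}.} Taking $r=\tp$ in Lemma~\ref{lem:mix} gives
\[
\E T\le H(p)+D(p\|\tp)+\E\Gamma+7.
\]
This step does not use normalization. Next take $r_i=\tp_i/(1+\tp_i)$, for which
\[
\E\ell_r(X)=\sum_ip_i\log\frac1{\tp_i}+\sum_i\log(1+\tp_i)\le\sum_ip_i\log\frac1{p_i}+\varepsilon+d\log e.
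\]
The inequality $-\ln(1-p_i)\ge p_i$ gives $H(p)\ge\sum_ip_i\log(1/p_i)+(d-\sum_ip_i^2)\log e$. Therefore
\[
\E T\le H(p)+\varepsilon+(\log e)\sum_ip_i^2+\E\Gamma+7.
\]
Both bounds follow from $\sum_ip_i^2\le\Lambda\le d$ and $\E\Gamma\le\min\{d,C(1+\Lambda)\}$.

\emph{Bound~\eqref{eq:rank}.} The minimum defining $\erank$ is finite and is attained, by compactness and lower semicontinuity. Let $r$ attain it. On each maximal interval where $r$ is constant, its value is the average of $p$ over that interval. Otherwise a small move toward the average would preserve the order and decrease $D(p\|r)$. By convexity, $V(r)\le V(p)\le\Lambda$.

Put $g=\lceil\sqrt d\rceil$. Round $\max\{r_i,1/n\}$ down to the grid in (M2), and call the result $r'_i$. Then
\[
r'_i\ge n^{-1/g}r_i,\qquad 1-r'_i\ge(1-r_i)(1-1/n),\qquad V(r')\le V(r)+1.
\]
Since $(1-1/n)^n\ge1/4$, it follows that $\ell_{r'}(x)\le\ell_r(x)+|x|(\log n)/g+2$. Also $\log(1/\omega_{r'})\le2+g\log(2n+2)$. Applying~\eqref{eq:master} to $r'$ and taking expectations gives
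\[
\E T\le H(p)+\erank+\frac dg\log n+g\log(2n+2)+C(1+\Lambda).
\]
This implies~\eqref{eq:rank}.

\emph{Bound~\eqref{eq:robust}.} Fix $x$, put $k=|x|$, and take the vector $r$ in (M3) for this $k$. If $k=0$, then~\eqref{eq:master} gives $T(x)\le8$. Let $k\ge1$. The advice is sorted, so $\tp_i\le d/i\le K/i$. By~\eqref{eq:Gamma},
\[
\Gamma(x)\le1+\sum_{i:x_i=1}\psi_i.
\]
Using $2^\psi\le1+\psi$ on $[0,1]$, we also have
\[
\ell_r(x)\le k\log\frac nk-\sum_{i:x_i=1}\psi_i+(\log e)\,\frac kn\sum_{i=1}^n(1+\psi_i).
\]
The two sums over malicious drivers cancel in~\eqref{eq:master}. Moreover, $\frac1n\sum_i\psi_i\le39(K/n)^{1/6}$ and $V(r)\le n(2k/n)^{6/5}\le3k(K/n)^{1/6}$. Hence, for every $x$,
\[
T(x)\le k\log\frac{en}k+C\Bigl(k\Bigl(\frac{d+k}n\Bigr)^{1/6}+\log(k+2)\Bigr),
\]
where the first term is zero if $k=0$. The functions $k\log(en/k)$ and $\log(k+2)$ are concave. Also $\E|X|^{7/6}\le(\E|X|^2)^{7/12}\le(2d^2)^{7/12}$. Taking expectations proves~\eqref{eq:robust}.

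The regret bound follows by subtracting $T^*(p)$ and using~\eqref{eq:opt}.

\emph{Running time.} We count arithmetic operations, comparisons, powers, logarithms and rounding as unit-cost operations. Each $\pi_y(a)$ is a ratio of probabilities, under $Q$, of initial segments of a configuration. There are $O(n)$ components in (M1) and (M3). For each $g$ in (M2), the sum over all non-increasing grid vectors is computed by dynamic programming on the position and the current grid value.

A pair $(a,b)$ is feasible exactly when all outcomes agree with the configuration consisting of $y$, $a$ and, if $b$ is finite, $b$ and all live drivers after $b$. Candidates are checked in the same way. So each test is chosen with polynomially many operations. Finally, \eqref{eq:master} with the constant vector $1/n$ bounds the number of tests by $O(n\log n)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

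\begin{proof}
In each part we fix the advice and choose $p$ at random. The lower bounds on the average number of tests hold for each setting of the algorithm's random choices. They therefore cover randomized algorithms.

(a) Choose a uniformly random set $U$ of $s$ drivers. Let $p^U$ equal $d/s$ on $U$ and zero elsewhere. The stated values of $\KL$ and $\Lambda$ follow directly. Neither $H(p^U)$ nor the law of $|X|$ depends on $U$. Given $|X|=k$, the malicious set is uniform over $\binom nk$ sets. Given also $U$, it is uniform over $\binom sk$ sets. So the entropy of $X$, with $U$ unknown, is
\[
H(p^U)+\E\log\frac{\binom n{|X|}}{\binom s{|X|}}\ge H(p^U)+d\log\frac ns.
\]
For some $U$, the algorithm uses at least this many tests in expectation. On the other hand, \eqref{eq:smooth} with the exact advice $p^U$ gives $T^*(p^U)\le H(p^U)+C(1+\Lambda)$. Subtracting proves (a).

(b) Let $p$ be the indicator vector of a uniformly random set of $d$ drivers. The algorithm uses at least $\log\binom nd$ tests on average. An algorithm that knows $p$ can test those $d$ drivers individually and the others together, continuing individually only if the last test is positive. So $T^*(p)\le d+1$. Finally, $d!\le e\sqrt d\,(d/e)^d$ and $d\le n/2$ give
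\[
\log\binom nd\ge\log\frac{(n-d)^d}{d!}\ge d\log\frac{en}d-\frac{2d^2}n-\log(e\sqrt d).
\]
This proves (b).

(c) Let $q=(3-\sqrt5)/2$. Ungar's theorem~\cite{ungar} states that if $N$ drivers are independently malicious with a common probability at least $q$, then every exact algorithm uses at least $N$ tests in expectation.

Put $\zeta=1/56$. For $i\le N$, let $\tp_i=q$ and $p_i=q\pm\zeta$, with independent uniform signs. For $i>N$, let $p_i=\tp_i=0$. Then $N/3\le d\le N/2$. Averaged over the signs, the first $N$ states are independent with probability $q$. So the algorithm uses at least $N$ tests on average.

An algorithm that knows $p$ can do better. Divide the first $N$ drivers into fixed pairs. If both drivers in a pair have probability $\rho=q-\zeta$, test the pair. If that test is positive, test the first driver, and if that is also positive, test the second. The expected cost is
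\[
1+3\rho-\rho^2=2-\sqrt5\,\zeta-\zeta^2\le2-2\zeta.
\]
Test the drivers in all other pairs individually, and test the drivers after $N$ together, as in (b). A pair has two negative signs with probability $1/4$. So the average of $T^*(p)$ is at most $N-N\zeta/4+1$, and some choice of signs has regret at least $N\zeta/4-1$.

For every choice of signs, bounding the KL-divergence by the $\chi^2$-divergence in each coordinate gives
\[
D(p\|\tp)\le\frac{N\zeta^2\log e}{q(1-q)}\le7N\zeta^2=\frac{N\zeta}8.
\]
Thus $\mathsf R(p,\tp)-D(p\|\tp)\ge N/448-1\ge d/224-1$.
\end{proof}

\end{document}
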